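# Certified time-series attribution maps from a single recording

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for time-series attribution maps concern population distributions, but a single autocorrelated recording can show dependence where none exists. We construct randomized tests for the entries of the map that are valid at every sample size, with no bound on autocorrelation. The auxiliary variables must be stationary and independent of the hidden factors, and tuning to them must obey a known Lipschitz bound, which is no restriction if they take finitely many values. They may depend on each other, and the mixing may be noisy, drifting and non-injective.

One test is consistent against every ergodic law that cannot be reproduced by the null hypothesis together with phase locking to exact rhythms of the auxiliary variables. For the remaining laws, no valid test has power above its level on average over the phase. Under weak mixing, a support condition, and ergodic, persistent hidden factors, we recover the whole map, with the hidden factors pooled in one column. Finally, for finite-valued auxiliary variables and any $\alpha'<\alpha$, a valid level-$\alpha$ test matches the oracle partial-correlation test of level $\alpha'$ on alternatives contiguous to non-degenerate, exponentially mixing nulls. These results are statistical: the tests that attain them are not computationally efficient.

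## 1 Introduction

Experimental science needs a way to tell a finding from a coincidence. In neuroscience, a typical finding is that a neuron encodes position, and not only the speed or heading that vary with it. The evidence is often a single session, during which behavior and the internal state of the animal both change slowly. Two slow signals can predict each other well even when they are independent (Yule, 1926; Harris, 2020a).

Schneider et al. (2025) formalized such findings as the non-zero entries of a *ground truth attribution map*, which records the factors that drive each neuron. They give two guarantees for their method, xCEBRA: an unrelated auxiliary variable leaves the contrastive loss at chance, and the inverted encoder Jacobian reveals the map. Both are population statements for independent factors under noise-free, injective mixing. The case of limited data is left open.

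Here, we ask which entries of the map one recording can certify when nothing is known about the time scales involved.

1. In Sections 2 and 3, we turn a stationary recording into a randomized experiment and obtain tests with finite-sample error control.
2. In Section 4, we show that among ergodic laws, phase locking is the only obstacle to consistent testing (Theorem 1). This yields exact recovery of the map under qualitative conditions on the dynamics (Theorem 2).
3. For finite-valued auxiliary variables, we show that protection against all autocorrelation costs arbitrarily little local power on rapidly mixing data (Theorem 3). The proof calibrates a randomization test whose reference distribution cannot be computed from the data.

**Related works.** Jacobian supports and individual latents can be identified from sparsity or mechanistic structure (Zheng et al., 2022, 2026; Matthes et al., 2025). These results start from population quantities and do not control false positives in a dependent sample.

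The closest tests are the shift tests of Harris (2020b) and Yuan and Shou (2024). They are valid when one of two series is stationary, but they test *unconditional* independence, so they cannot separate correlated behaviors. The partial-correlation test of Harris (2021) needs repeated sessions. Wieck-Sosa et al. (2025) test conditional independence from one realization. They allow non-stationarity, but their level is asymptotic and requires dependence to decay. Ryabko (2012) constructs consistent tests for closed hypotheses that contain their ergodic components, a property that independence lacks.

We borrow two ideas. Placing the observation at a random position among its competitors is due to Besag and Clifford (1989). The pairwise comparisons in Proposition 1 follow Zhong (2024), with the counting argument used by Barber et al. (2021) and Guan (2024). To our knowledge, Theorems 1–3 are new.

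## 2 Certifiable attribution maps

Let $v_t=(c_{1,t},\dots,c_{G,t})$ collect the auxiliary variables. It takes values in a product $\mathcal C$ of compact metric spaces. We treat each of $D$ neurons separately and rescale its activity $x_t$ to $[0,1]$.

A *tuning* is a map $y$ from $\mathcal C$ to probability laws on $[0,1]$ that is $\Lambda$-Lipschitz for the 1-Wasserstein distance, where $\Lambda$ is known. The set $\mathcal Y$ of tunings is compact under uniform convergence. If $\mathcal C$ is finite, we take $\Lambda$ so large that every map is a tuning.

**Definition 1 (Data generating process).** The process $v=(v_t)_{t\in\mathbb Z}$ is stationary. The random sequence of tunings $Y=(Y_t)_{t\in\mathbb Z}$ is independent of $v$. Given $(Y,v)$, the $x_t$ are independent with laws $Y_t(v_t)$.

The law of $Y$ is arbitrary. It absorbs hidden factors of any dimension, drift and correlated noise. Dependence between neurons is also arbitrary.

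**Definition 2 (Ground truth attribution map).** A *hypothesis* is a non-empty, closed, shift-invariant set $H\subseteq\mathcal Y^{\mathbb Z}$. For $j\in[G]$, let $H_j$ contain the sequences in which no tuning depends on $c_j$. Let $H_0$ contain the sequences that are constant in time. Set $A_{ij}=0$ if the tunings of neuron $i$ lie in $H_j$ almost surely, and $A_{ij}=1$ otherwise.

Column $0$ is the attribution to hidden factors, as in the hybrid mode of xCEBRA.

**Definition 3 (Validity).** A *null law* is a law of $(v,x)$ from Definition 1 with $Y\in H$ almost surely. A test is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every null law, for every recording length $N$.

Two independent clocks with the same frequency keep their relative phase forever. The next definition isolates this effect. For ergodic $v$, let $\mathcal K$ be its *Kronecker factor*, the $\sigma$-algebra generated by the eigenfunctions of the time shift. It holds the phases of all exact rhythms in $v$. The process is *weakly mixing* if $\mathcal K$ is trivial. This implies no rate of mixing.

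**Definition 4 (Explanation up to phase).** A stationary law of $(v,x)$ with ergodic $v$ is *explained by $H$ up to phase* if it is the marginal of a stationary process $(Y,v,x)$ such that $Y\in H$, $x$ is generated from $(Y,v)$ as in Definition 1, and $Y$ is conditionally independent of $v$ given $\mathcal K$.

For weakly mixing $v$, every such law is a null law.

## 3 Contrasting a recording with its shifts

Put $\ell=\lceil\log^2N\rceil$, $M=\lfloor N/\ell\rfloor$ and $n=N-2M$. Our tests never reject unless these are all positive. Label the recorded times $1-M,\dots,n+M$. Draw $\tau$ uniformly from $[M]$, independently of everything else, and define the *design* $w$ and its *candidates* $v^s$ by
$$
w_r=v_{r-\tau}\quad(r\in[n+M]),\qquad v^s_t=w_{t+s}\quad(t\in[n],\ s\in[M]).
$$
Candidate $\tau$ is the behavior that actually occurred. We write $\mathbb E_s$ and $\operatorname{Var}_s$ for the mean and variance over uniform $s\in[M]$.

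**Lemma 1.** *Under Definition 1, conditionally on $w$ and $Y=y$, the index $\tau$ is uniform. Given also $\tau$, the $x_t$ with $t\in[n]$ are independent with laws $y_t(v^\tau_t)$.*

*Proof.* By stationarity, the law of $w$ given $\tau$ does not depend on $\tau$. Moreover, $Y$ is independent of $(v,\tau)$. ∎

Denote this conditional law of $(\tau,x)$ by $P_{w,y}$. It does not involve the unknown dynamics of $v$.

**Model fitting with matched negatives.** Fix $j\ge1$ and let $b$ denote the auxiliary variables other than $c_j$. Under $H_j$, the response to candidate $s$ is known only at times when $b^s_t=b^\tau_t$. Restricting attention to those times gives a simple first test.

Let $\mathcal L$ be any fixed real function of a list of triples $(t,x_t,v_t)$, such as the InfoNCE loss reached by training with a fixed seed. For each $s\ne\tau$, evaluate $\mathcal L$ on the matched times, once with labels $v^\tau$ and once with labels $v^s$. Let $K$ count the $s$ for which $v^\tau$ does not give the strictly smaller loss.

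**Proposition 1.** *Let $b$ be finite-valued. Rejecting $H_j$ when $(2K+1)/M\le\alpha$ is valid at level $\alpha$.*

*Suppose in addition that $\mathcal L=-\sum_tx_tf(v_t)$ with $f$ continuous, that $(v,x)$ is stationary and ergodic, and that $v$ is weakly mixing. If $\sum_\beta P(b=\beta)^2\operatorname{Cov}(x,f(v)\mid b=\beta)>0$, then $(2K+1)/M\to0$ almost surely.*

The proof is in Appendix A.2. This test is easy to run, but each comparison discards all unmatched times.

**A universal p-value.** Choose continuous functions $F_k:(\mathcal C\times[0,1])^k\to[-1,1]$, $k\ge1$, whose expectations determine a stationary law. Let
$$
\hat\Gamma_k=\frac1n\sum_{t=1}^{n-k+1}F_k\big((v^\tau_t,x_t),\dots,(v^\tau_{t+k-1},x_{t+k-1})\big).
$$
Partition $[-1,1]^r$ into $(2r)^r$ cubes of side $1/r$, and let $C_r$ be the cube containing the observed $\hat\Gamma_{1:r}$. Define
$$
p_N(H)=\min_{r\le n}\ 2^r(2r)^r\,\sup_{y\in H}P_{w,y}\big(\hat\Gamma_{1:r}\in C_r\big). \tag{1}
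$$
A drifting tuning can always imitate the data for one candidate. Equation (1) asks whether a single sequence of tunings can do so for a sizeable fraction of the candidates. The suprema here and below are universally measurable, which suffices.

**Obtaining attribution maps.** Put
$$
\lambda_N=\sum_{k\le n}2^{-k}\sup_{y\in\mathcal Y^{\mathbb Z}}\operatorname{Var}_{P_{w,y}}(\hat\Gamma_k),\qquad
\alpha_N=\frac{\min\{\alpha,\ \sqrt{\lambda_N}+1/N\}}{D(G+1)} .
$$
Both depend only on the design. Set $\hat A_{ij}=1$ if neuron $i$ has $p_N(H_j)\le\alpha_N$, and $\hat A_{ij}=0$ otherwise.

## 4 Identifiability from a single recording

We first determine what a valid test can detect.

**Theorem 1.** *Let $H$ be any hypothesis.*

*(a) Under every null law, $P(p_N(H)\le\alpha\mid w)\le\alpha$ for all $N$ and $\alpha$.*

*(b) If $(v,x)$ is any stationary ergodic process that is not explained by $H$ up to phase, then $p_N(H)\to0$ almost surely. In particular, if $v$ is weakly mixing, this holds for every ergodic law that is not a null law.*

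*(c) Suppose a law is explained by $H$ up to phase. Changing the relative phase of $Y$ and $v$ embeds it in a family of stationary laws $(P_\theta)$ indexed by a compact group. Every test that is valid at level $\alpha$ satisfies $\int P_\theta(\mathrm{reject})\,d\theta\le\alpha$ for all $N$, where $d\theta$ is Haar measure.*

*Proof sketch.* No bounded sequence can correlate with a positive fraction of the shifts of $v$, except through $\mathcal K$. Hence, if some tunings imitate the data for a positive fraction of candidates, a limit of their empirical laws is an explanation up to phase. Conversely, averaging over the phase makes $Y$ independent of $v$. See Appendix A.3. ∎

The alternatives in (b) need not follow Definition 1. Part (c) is an average statement, since a test may favor particular phases.

We next turn to the whole map.

**Theorem 2.** *Let every neuron follow Definition 1.*

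*(a) For every $N$, with probability at least $1-\alpha$, all non-zero entries of $\hat A$ are non-zero in $A$.*

*(b) Assume further that*

- *$v$ is weakly mixing;*
- *neuron $i$ has tunings $Y_t=q_i(u_t)$, where $q_i$ is measurable and $u$ is a stationary ergodic process independent of $v$;*
- *(persistence) for every bounded measurable $d$ with $d(u_0)$ not almost surely zero, there is a lag $r\ge1$ at which $E[d(u_0)d(u_r)]\ne0$ and $(v_0,v_r)$ has full support in $\mathcal C^2$.*

*Then $P(\hat A=A)\to1$.*

*Proof sketch.* Persistence makes each true connection visible in a lagged second moment, so Theorem 1(b) applies. Its p-value is then $O(\lambda_N)$, while the threshold tends to zero more slowly. See Appendix A.4. ∎

It remains to ask how much power this robustness costs. Let $\mathcal C$ be finite. Fix $j\ge1$, let $b$ be as above, and fix $f:\mathcal C\to[0,1]$. With $m^*(\beta)=E[x\mid b=\beta]$ and $e^*(\beta)=E[f(v)\mid b=\beta]$, the partial-correlation statistic of the full recording is
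$$
S_N=N^{-1/2}\sum_t\big(x_t-m^*(b_t)\big)\big(f(v_t)-e^*(b_t)\big).
$$
Call a stationary process *exponentially mixing* if its absolute regularity coefficients decay exponentially. Call a null law for $H_j$ *regular* if $v$ and $Y$ are stationary and exponentially mixing and $\sigma^2=\lim\operatorname{Var}S_N>0$. An oracle that knows $m^*$, $e^*$ and $\sigma$ rejects when $S_N>z_\alpha\sigma$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

**Theorem 3.** *Let $\mathcal C$ be finite and $0<\alpha'<\alpha<1$. There is a test of $H_j$, depending only on $\mathcal C,f,\alpha,\alpha'$, such that:*

*(a) it is valid at level $\alpha$;*

*(b) under every regular null law, and every sequence of alternatives contiguous to it, its decision equals $\mathbf 1\{S_N>z_{\alpha'}\sigma\}$ with probability tending to one.*

*Proof sketch.* We would like to know that the statistic is nearly Gaussian across candidates, but we cannot compute it for any candidate other than $\tau$. Its moments across candidates are polynomials in the potential responses, and each candidate sees some of their terms. A candidate may reject only if many partial sums of the terms it sees are small.

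If more than $\alpha M$ candidates reject, a polylogarithmic number of them see all terms between them, once a few times are deleted. Their checks then force the moments to be nearly Gaussian. This in turn allows fewer than $\alpha M$ large values, a contradiction. Under a regular law, the checks pass with probability tending to one. See Appendix A.5. ∎

The resulting power can be arbitrarily close to optimal. Let $v$ be exponentially mixing, and let responses be conditionally independent with laws
$$
\big[1+hN^{-1/2}(x-m^*(b))(f(v)-e^*(b))\big]\,p_0(dx\mid b),\qquad h>0,
$$
where $m^*$ is the mean of $p_0$ and $\sigma>0$. The log-likelihood ratio against $h=0$ is $hS_N-h^2\sigma^2/2+o_P(1)$. The Neyman–Pearson test, which knows both laws, therefore has limiting power $\Phi(h\sigma-z_\alpha)$. By Le Cam's third lemma, our test has limiting power $\Phi(h\sigma-z_{\alpha'})$.

## 5 Application to neural data models

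**The xCEBRA model.** Consider the independent factors of Schneider et al. (2025), with Gaussian transition kernels restricted to convex bodies or von Mises–Fisher kernels on spheres, started in stationarity. Let $v$ collect the observed factors and $u$ the hidden ones.

The transition densities are continuous and positive, so both processes are mixing and $(v_0,v_2)$ has full support. The kernels are symmetric and integrally strictly positive definite. Hence the transition operator $\mathsf T$ of $u$ is self-adjoint and injective, and
$$
E[d(u_0)d(u_2)]=\|\mathsf Td\|_2^2>0\qquad\text{for }d\ne0 .
$$
Given a Lipschitz bound, Theorem 2 thus recovers the attribution to each observed factor and to the hidden block. It needs neither injective mixing nor knowledge of the hidden dimension or the kernels. It also allows Bernoulli or Poisson spiking with Lipschitz rates.

**Navigation.** Position, speed and heading are dependent, because position integrates velocity. Theorem 2(a) still applies if the trajectory is stationary. Delayed responses can be modeled by including lagged variables in $v_t$.

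## 6 Discussion

**Role of the assumptions.** None of the three assumptions can simply be removed when testing $H_j$ for $j\ge1$.

- Without stationarity, deterministic $v$ and $Y$ reproduce any recording.
- Without independence, the constant tunings $Y_t\equiv\delta_{x_t}$ reproduce any law.
- Without a regularity bound, no valid test has power above its level against absolutely continuous i.i.d. alternatives with continuous $b$ (Shah and Peters, 2020).

In particular, a hidden variable that drives both behavior and the neuron can cause a rejection.

**Limitations.** The tests are randomized through $\tau$. Equation (1) optimizes over all tuning sequences. The test of Theorem 3 uses quasi-polynomially many checks and does not reject below a large sample size $N_0$. Only Proposition 1 is intended for direct use, and we report no experiments. We do not separate several hidden factors from each other.

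## 7 Conclusions

Under Definition 1, the entries of an attribution map can be certified from one recording without knowing any time scale. For ergodic data, phase locking is the only obstacle to consistent testing. For finite-valued auxiliary variables, exact validity is compatible with nearly oracle local power on rapidly mixing data. Efficient algorithms with these guarantees, and a version of Theorem 3 for continuous variables, remain open.

# Appendix

## A Proofs

### A.1 Preliminaries

Write $\mathsf S$ for the time shift. We use the following known results.

**(F1)** For ergodic $v$, the factor $\mathcal K$ is generated by a Haar-distributed map $\kappa$ into a compact metrizable abelian group, with $\kappa\circ\mathsf S=\kappa+a$ for a fixed $a$. If $\phi\in L^2$ and $E[\phi\mid\mathcal K]=0$, then $R^{-1}\sum_{h<R}|\langle\phi\circ\mathsf S^h,\phi\rangle|\to0$. The product of a weakly mixing system and an ergodic system is ergodic (Einsiedler and Ward, 2011).

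**(F2)** Take at most $N$ time intervals that are pairwise at least $\ell$ apart. The restrictions of an exponentially mixing process to them are within $O(Ne^{-c\ell})$ in total variation of independent copies, for some $c>0$ (Yu, 1994). This is smaller than every power of $1/N$.

**(F3)** A bounded, centered, exponentially mixing sequence has summable autocovariances and satisfies the central limit theorem (Ibragimov, 1962).

**(F4)** Martingale differences satisfy $\|\sum_i d_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ for $p\ge2$ (Rio, 2009).

**(F5)** If $z'>z_\alpha$, some polynomial majorizes $\mathbf 1_{[z',\infty)}$ on $\mathbb R$ and has standard Gaussian mean below $\alpha$. This follows from the Chebyshev–Markov–Stieltjes construction (Szegő, 1975, §3.41), because the Hermite zeros become dense.

Call a function of a sequence *local* if it is continuous and depends on finitely many times. Write $\phi^s_t$ for a local $\phi$ evaluated on candidate $s$ around time $t$. The $O(1)$ boundary terms may be filled in arbitrarily.

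**Lemma 2.** *Let $v$ be ergodic. Almost surely, for every local $\phi$ and whatever the values of $\tau$,*
$$
\limsup_{N\to\infty}\ \sup_{a\in[-1,1]^n}\mathbb E_s\Big|\frac1n\sum_t a_t\phi^s_t\Big|\le\|E[\phi\mid\mathcal K]\|_2 .
$$

*Proof.* Work on the almost sure event that time averages of all local functions converge to their means. Let $\epsilon_s$ be the sign of the inner sum. Divide $[M]$ into runs of length $R$, discarding fewer than $R$ candidates. The average over the run $s_0+1,\dots,s_0+R$ is at most
$$
\frac1n\sum_t\Big|\frac1R\sum_{h\le R}\epsilon_{s_0+h}\phi_t^{s_0+h}\Big|
\le\Big(\frac1{R^2}\sum_{h,h'\le R}\Big|\frac1n\sum_t\phi_t^{s_0+h}\phi_t^{s_0+h'}\Big|\Big)^{1/2}.
$$
Each candidate covers all but $o(N)$ of the recording. Hence the inner averages converge to $\langle\phi\circ\mathsf S^h,\phi\circ\mathsf S^{h'}\rangle$, uniformly in $s_0$ and $\tau$.

Write $\phi=E[\phi\mid\mathcal K]+\phi'$. The two parts lie in orthogonal shift-invariant subspaces. The first contributes at most $\|E[\phi\mid\mathcal K]\|_2^2$ to each inner product. The average contribution of the second vanishes as $R\to\infty$, by (F1). ∎

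**Potential responses.** Suppose $b$ is finite-valued and $Y\in H_j$. Take i.i.d. uniform variables $U_t$, and let $X_t(\beta)$ be the $U_t$-quantile of the law that $Y_t$ assigns to $b=\beta$. We may then assume $x_t=X_t(b^\tau_t)$, with $\tau$ uniform given $(w,X)$. To prove validity, it suffices to show that for each design and each *table* $X$, at most $\alpha M$ values of $\tau$ lead to rejection.

### A.2 Proof of Proposition 1

Fix $w$ and $X$. Candidates $s$ and $s'$ have the same responses at their matched times. They therefore compare the same two losses, and at most one of them wins. If $m$ candidates each fail to win at most $k$ comparisons, then $\binom m2\le mk$, so $m\le2k+1$. This proves validity.

For the linear loss, the advantage of $\tau$ over $s$, divided by $n$, is
$$
\sum_\beta\frac1n\sum_t\mathbf 1\{b_t=\beta\}\,x_t\,\mathbf 1\{b^s_t=\beta\}\big(f(v_t)-f(v^s_t)\big).
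$$
By Lemma 2, we may replace $\mathbf 1\{b_t^s=\beta\}$ and $\mathbf 1\{b_t^s=\beta\}f(v_t^s)$ by their stationary means, with an error whose absolute value has mean $o(1)$ over $s$. By the ergodic theorem, the result tends to $\sum_\beta P(b=\beta)^2\operatorname{Cov}(x,f(v)\mid b=\beta)>0$. Hence $K=o(M)$. ∎

### A.3 Proof of Theorem 1

**(a)** Condition on $w$ and $Y=y\in H$. Rejection at resolution $r$ requires $\hat\Gamma_{1:r}$ to fall in a cube of $P_{w,y}$-probability at most $\alpha2^{-r}(2r)^{-r}$. There are $(2r)^r$ cubes, so by Lemma 1 this has probability at most $\alpha2^{-r}$. Sum over $r$.

**(b)** Let $\nu$ be the law of $v$ and $\Gamma_k=EF_k$. Let $\mathcal E$ be the set of stationary laws $\mu$ on $H\times\mathcal C^{\mathbb Z}\times[0,1]^{\mathbb Z}$ with $v$-marginal $\nu$ that satisfy
$$
\mu\Big(F(y,v)\prod_{t\in I}h_t(x_t)\Big)=\mu\Big(F(y,v)\prod_{t\in I}\int h_t\,dy_t(v_t)\Big), \tag{2}
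$$
$$
\mu\big(g(y)\,(\phi-E[\phi\mid\mathcal K])(v)\big)=0 \tag{3}
$$
for all local $F,g,\phi$, finite $I$ and continuous $h_t$.

Equation (2) says that $x$ is generated as in Definition 1. Equation (3) says that $\mu(g\mid v)$ is $\mathcal K$-measurable, which is the conditional independence in Definition 4. Both conditions are weakly closed. For (3), approximate $E[\phi\mid\mathcal K]$ in $L^1(\nu)$ by local functions and use that the marginal $\nu$ is fixed. Thus $\mathcal E$ is compact.

By assumption, no law in $\mathcal E$ has moment sequence $\Gamma$. So there are $r$ and $\delta>0$ such that none has its first $r$ moments in
$$
B(\delta)=\{\gamma:\ |\gamma_k-\Gamma_k|\le\delta\text{ for all }k\le r\}.
$$
We claim that on the event of Lemma 2,
$$
\sup_{y\in H}P_{w,y}\big(\hat\Gamma_{1:r}\in B(\delta)\big)\to0. \tag{4}
$$

Suppose instead that along a subsequence, some $y^N\in H$ give probability at least $\epsilon>0$. Draw $(s,x)$ from $P_{w,y^N}$, extend $v^s$ and $x$ arbitrarily to $\mathbb Z$, and form the random measure
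$$
\mu_N=\frac1n\sum_{t\le n}\delta_{\mathsf S^t(y^N,v^s,x)} .
$$
By compactness, a further subsequence converges in distribution to a random measure $\mu$. Almost surely, $\mu$ is stationary, has $y\in H$, and has $v$-marginal $\nu$.

Given $s$, the difference between the two sides of (2) for $\mu_N$ is, up to boundary terms, an average of bounded, centered, finitely dependent variables. It tends to zero in probability, so $\mu$ satisfies (2) almost surely.

Lemma 2 gives
$$
E|\mu(g\phi)|\le\|g\|_\infty\|E[\phi\mid\mathcal K]\|_2
$$
for local $g$ and $\phi$. Both sides are continuous in $\phi\in L^2(\nu)$, so the bound holds for all such $\phi$. Applying it to $\phi-E[\phi\mid\mathcal K]$ gives (3) almost surely.

Using countable dense families of test functions, we conclude that $\mu\in\mathcal E$ almost surely. But $B(\delta)$ is closed, so the moments of $\mu$ lie in it with probability at least $\epsilon$. This contradiction proves (4).

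The observed $\hat\Gamma_k$ tend to $\Gamma_k$ by the ergodic theorem. For fixed $r'>\max\{r,2/\delta\}$, the projection of $C_{r'}$ to its first $r$ coordinates eventually lies in $B(\delta)$. Now (1) and (4) give $p_N(H)\to0$.

**(c)** Let $\Pi_z$ be the conditional law of $Y$ given $\kappa(v)=z$. Stationarity gives $\mathsf S_*\Pi_z=\Pi_{z+a}$ for almost every $z$. Define $P_\theta$ by drawing $v\sim\nu$, then $Y\sim\Pi_{\kappa(v)+\theta}$, and then $x$. Each $P_\theta$ is stationary, and $P_0$ is the given law. If $\theta$ is Haar distributed, then $\kappa(v)+\theta$ is independent of $v$, and hence so is $Y$. Thus $\int P_\theta\,d\theta$ is a null law. ∎

### A.4 Proof of Theorem 2

The threshold depends only on $w$. By Theorem 1(a) and a union bound, the probability of any false non-zero entry is at most
$$
E\min\{\alpha,\sqrt{\lambda_N}+1/N\}. \tag{5}
$$
This proves (a). We prove (b) in three steps.

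**Step 1: $\lambda_N\to0$ almost surely.** Under $P_{w,y}$, the variance of $\hat\Gamma_k$ given the candidate $s$ is $O(k/n)$. Its conditional mean is a time average of a continuous function on $\mathcal Y^k\times\mathcal C^k$. Approximate this function uniformly by a finite sum of products $g(y)\phi(v)$, and apply Lemma 2 to each $\phi-E\phi$. Since $\mathcal K$ is trivial, the conditional mean has variance $o(1)$ over $s$, uniformly in $y$. Dominated convergence gives $\lambda_N\to0$, so (5) tends to zero.

**Step 2: if $A_{ij}=1$, the observed law is not a null law for $H_j$.** By (F1), the process $(v,x)$ is ergodic. For continuous $h$, put $h_t(c)=\int h\,dY_t(c)$. Then
$$
R(c,c')=E[h_0(c)h_r(c')]
$$
is a continuous version of $E[h(x_0)h(x_r)\mid v_0=c,v_r=c']$. At a lag with full support, the observed law therefore determines $R$ and $Eh_0(c)$ everywhere.

Let $j\ge1$. By separability, there are $h$ and points $c,c'$ differing only in coordinate $j$ such that $d(u_0)=h_0(c)-h_0(c')$ is not almost surely zero. At the lag given by persistence,
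$$
R(c,c)-R(c,c')-R(c',c)+R(c',c')=E[d(u_0)d(u_r)]\ne0 .
$$
The left side vanishes under every null law for $H_j$.

Let $j=0$. There are $h$ and $c$ such that $d(u_0)=h_0(c)-Eh_0(c)$ is not almost surely zero. Persistence gives $R(c,c)\ne(Eh_0(c))^2$. A null law for $H_0$ is a mixture of stationary laws with one deterministic tuning. If it is ergodic, it equals almost all of these laws, and for them $R(c,c)=(Eh_0(c))^2$.

**Step 3: true entries are found.** By Step 2 and weak mixing, (4) holds for each true entry. Suppose that for some $y\in H_j$ the $P_{w,y}$-mean of $\hat\Gamma_{1:r}$ lies in $B(\delta/2)$. Chebyshev's inequality then gives $B(\delta)$ probability $1-O(\lambda_N)$, which contradicts (4) for large $N$.

So all these means lie outside $B(\delta/2)$. Chebyshev's inequality now gives
$$
\sup_{y\in H_j}P_{w,y}\big(\hat\Gamma_{1:r}\in B(\delta/4)\big)=O(\lambda_N).
$$
Using a fixed resolution $r'>\max\{r,8/\delta\}$ in (1), we get $p_N(H_j)=O(\lambda_N)$ almost surely. This is eventually below $\alpha_N$. ∎

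### A.5 Proof of Theorem 3

We write $\tilde O$ for bounds up to a constant times a fixed power of $\ell$. In the definition of the test and the proof of validity, all constants and all $o(1)$ terms depend only on $|\mathcal C|,\alpha,\alpha'$.

Put $z=z_{\alpha'}$ and choose $z'\in(z_\alpha,z)$. By (F5), after adding a small multiple of $1+\xi^J$, there are a polynomial $q$ of even degree $J\ge2$ and $\epsilon>0$ with
$$
q(\xi)\ge\mathbf 1\{\xi\ge z'\}+\epsilon(1+\xi^J),\qquad q=\sum_{k=0}^Jq_k\mathrm{He}_k,\qquad q_0<\alpha. \tag{6}
$$
Here $\mathrm{He}_k$ are the monic Hermite polynomials. Set
$$
\Delta=N^{-1/3},\qquad\rho=\ell^4/\sqrt N,\qquad L=\ell^{J+3}.
$$

#### The test

Let $\hat\pi$ be the empirical law of the entries of $w$. Let $\hat\pi(\beta)$ be its $b$-marginal and $\hat e(\beta)$ the conditional mean of $f$ under $\hat\pi$. From now on, $\beta$ ranges over values that occur in $w$. Put $r^s_t=f(v^s_t)-\hat e(b^s_t)$.

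Call the design *good* if the following conditions hold.

- **(D1)** $\hat\pi(\beta)\ge1/\ell$ for all $\beta$, and $|\mathbb E_s\mathbf 1\{v^s_t=c\}-\hat\pi(c)|\le\Delta$ for all $t$ and $c\in\mathcal C$.
- **(D2)** If $T,T'\subseteq[n]$ have at most $J$ elements each and are at least $\ell$ apart, then any two events $\{v^s_T=a\}$ and $\{v^s_{T'}=a'\}$ have covariance over $s$ at most $\Delta$ in absolute value.
- **(D3)** $\sup_\omega\big|\sum_{t\le n+M}(\mathbf 1\{b(w_t)=\beta\}-\hat\pi(\beta))e^{\mathrm i\omega t}\big|\le\ell\sqrt N$ for all $\beta$.

Divide $[n]$ into *blocks* of $\ell^2$ times separated by gaps of $\ell$ times, discarding any incomplete block. A set of times is *scattered* if its elements lie in distinct blocks.

For a table $X$ and a *centering* $m$ with values $m(\beta)\in[0,1]$, define
$$
Z_B(s;m)=N^{-1/2}\sum_{t\in B}\big(X_t(b^s_t)-m(b^s_t)\big)r^s_t,\qquad S=\sum_BZ_B,\qquad V=\sum_BZ_B^2,
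$$
where $B$ ranges over blocks. Let
$$
\hat m_s(\beta)=\frac1{n\hat\pi(\beta)}\sum_{t\le n}\mathbf 1\{b^s_t=\beta\}X_t(\beta),
$$
and let $\mathcal M_s$ be the set of centerings within $\rho$ of $\hat m_s$ in the sup norm.

For a candidate $u$, a degree $k\in[J]$, and sets $E\subseteq[n]$ and $U\subseteq[M]$ of size at most $L$, define
$$
\Psi_k(u;m,E,U)=N^{-k/2}\sum_T\ \prod_{t\in T}\big(X_t(b^u_t)-m(b^u_t)\big)\ \mathbb E_s\Big[\mathbf 1\{b^s_T=b^u_T\}\prod_{t\in T}r^s_t\Big]. \tag{7}
$$
The sum is over scattered $T$ of size $k$ that avoid $E$ and satisfy $b^u_T\ne b^{u'}_T$ for every $u'\in U$.

Candidate $u$ *rejects* if the design is good and every $m\in\mathcal M_u$ satisfies
$$
V(u;m)\ge1/\ell,\qquad S(u;m)>z\sqrt{V(u;m)},\qquad\max_{k,E,U}|\Psi_k(u;m,E,U)|\le N^{-1/4}. \tag{8}
$$
This uses the table only through the values $X_t(b^u_t)$, so it can be evaluated for $u=\tau$. The test rejects if $N\ge N_0$ and $\tau$ rejects. The constant $N_0$ is chosen below.

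#### A covering lemma

A *pattern* is a scattered set $T$ with $1\le|T|\le J$, together with values $(\beta_t)_{t\in T}$. Candidate $s$ *shows* the pattern if $b^s_t=\beta_t$ for all $t\in T$.

**Lemma 3.** *Let $N$ be large, the design good, and $\mathcal G\subseteq[M]$ with $|\mathcal G|\ge\alpha M/2$. There are $E\subseteq[n]$ with $|E|\le L$ and $u_1,\dots,u_L\in\mathcal G$ such that every pattern avoiding $E$ is shown by some $u_l$.*

*Proof.* By (D1) and (D2), the fraction of candidates showing a pattern is
$$
p=\prod_{t\in T}\hat\pi(\beta_t)+O(\Delta)\ge\ell^{-J}/2 .
$$
Call the pattern *rare* if it is shown by less than a fraction $p/2$ of $\mathcal G$.

Suppose there were $\ell^{J+1}$ rare patterns whose time sets are pairwise at least $\ell$ apart. Let $W(s)$ be the average of $\mathbf 1\{s\text{ shows the pattern}\}/p$ over these patterns. Then $\mathbb E_sW=1$, and (D2) gives
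$$
\operatorname{Var}_sW\le2/\ell+O(\Delta\ell^{2J})=o(1).
$$
But the mean of $W$ on $\mathcal G$ is below $1/2$, which forces $\operatorname{Var}_sW\ge\alpha/8$.

So a maximal such family has fewer than $\ell^{J+1}$ members. Let $E$ contain all times at distance less than $\ell$ from their time sets. Then $|E|\le2J\ell^{J+2}\le L$, and by maximality no pattern avoiding $E$ is rare.

Draw $u_1,\dots,u_L$ independently and uniformly from $\mathcal G$. They all miss a given pattern avoiding $E$ with probability at most $\exp(-L\ell^{-J}/4)=\exp(-\ell^3/4)$. There are $O(N^J)$ patterns, so some draw shows them all. ∎

#### Proof of (a)

Fix a good design and any table. Suppose that more than $\alpha M$ candidates reject.

**Step 1: a common centering.** Put $\bar m(\beta)=n^{-1}\sum_tX_t(\beta)$. Then
$$
\hat m_s(\beta)-\bar m(\beta)=\frac1{n\hat\pi(\beta)}\sum_tX_t(\beta)\big(\mathbf 1\{b(w_{t+s})=\beta\}-\hat\pi(\beta)\big).
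$$
This is a convolution in $s$. Parseval's identity, (D1) and (D3) give $\sum_s(\hat m_s(\beta)-\bar m(\beta))^2\le\ell^4N/n$. Hence $\bar m\in\mathcal M_s$ for all but $O(N/\ell^4)=o(M)$ candidates. We use $m=\bar m$ from here on.

**Step 2: a common variance.** The quantity $NV(s)$ is a sum of at most $N\ell^2$ terms bounded by one. Each term depends on $v^s$ at no more than two times in one block. Applying (D2) to terms from different blocks gives $\operatorname{Var}_sV=\tilde O(\Delta)$.

Put $\bar\sigma^2=\mathbb E_sV$, and call $s$ *typical* if $|V(s)-\bar\sigma^2|\le N^{-1/12}$. By Chebyshev's inequality, the fraction of atypical candidates is $\tilde O(N^{-1/6})$.

Let $\mathcal G$ be the set of typical rejecting candidates $s$ with $\bar m\in\mathcal M_s$. Then
$$
|\mathcal G|/M\ge\alpha-o(1). \tag{9}
$$
For large $N$ this set is non-empty, so (8) gives $\bar\sigma^2\ge1/(2\ell)$.

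**Step 3: combining the checks.** Take $E$ and $u_1,\dots,u_L$ from Lemma 3. Let $\zeta_B(s)$ be $Z_B(s)/\bar\sigma$ with the times in $E$ deleted. Let $e_k(s)$ be the $k$-th elementary symmetric polynomial of the $\zeta_B(s)$.

Expanding $\mathbb E_se_k$ gives one term for each pattern of size $k$ that avoids $E$. Assign each pattern to the first $u_l$ that shows it. Comparison with (7) gives the identity
$$
\bar\sigma^k\,\mathbb E_se_k=\sum_{l=1}^L\Psi_k\big(u_l;\bar m,E,\{u_1,\dots,u_{l-1}\}\big).
$$
Each $u_l$ satisfies (8) at $\bar m$. Therefore
$$
|\mathbb E_se_k|=\tilde O(N^{-1/4})\qquad(1\le k\le J). \tag{10}
$$

**Step 4: a Gaussian tail bound.** Let $P_k(s)=\sum_B\zeta_B(s)^k$. Since $|\zeta_B|=\tilde O(N^{-1/2})$, every candidate has $P_2=\tilde O(1)$ and $P_k=\tilde O(N^{-1/2})$ for $3\le k\le J$.

Deleting $E$ changes $S$ and $V$ by $\tilde O(N^{-1/2})$. Hence typical candidates have $P_2=1+o(1)$. By (8), candidates in $\mathcal G$ have $P_1\ge z'$ for large $N$.

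Newton's identities state that
$$
\sum_{k\ge0}e_k\xi^k=\exp\Big(\sum_{k\ge1}(-1)^{k-1}P_k\xi^k/k\Big).
$$
So $k!\,e_k$ is a polynomial in $P_1,\dots,P_k$ that equals $\mathrm{He}_k(P_1)$ when $P_2=1$ and $P_3=\dots=P_k=0$. Each of its monomials other than $P_1^k$ has degree at most $k-2$ in $P_1$. Put
$$
Q=\sum_{k=0}^Jq_k\,k!\,e_k,\qquad\eta=|P_2-1|+\sum_{k=3}^J|P_k| .
$$
It follows that
$$
|Q-q(P_1)|\le C(\eta+\eta^J)\big(1+|P_1|^{J-2}\big).
$$

For typical candidates $\eta=o(1)$, so (6) gives $Q\ge\mathbf 1\{P_1\ge z'\}$. For the others $\eta=\tilde O(1)$, and the term $\epsilon P_1^J$ in (6) gives $Q\ge-\tilde O(1)$. Averaging over $s$ and using (10), we obtain
$$
|\mathcal G|/M\le\mathbb E_sQ+\tilde O(N^{-1/6})=q_0+o(1).
$$
Since $q_0<\alpha$, this contradicts (9) for all $N\ge N_0(|\mathcal C|,\alpha,\alpha')$. So at most $\alpha M$ candidates reject, which proves validity.

#### Proof of (b)

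Fix a regular null law. Constants may now depend on it. The table $X$ is stationary, exponentially mixing and independent of $(w,\tau)$, with $EX_t(\beta)=m^*(\beta)$.

**Step 1: the design is good.** Fix a set $I$ of at most $2J$ times, and split it into clusters at gaps of at least $\ell$. Color $[M]$ greedily with $O(\ell)$ colors so that $I+s$ and $I+s'$ are at least $\ell$ apart whenever $s\ne s'$ have the same color.

Within one color, (F2) lets us treat all translated clusters as independent. Apply Hoeffding's inequality to each color and sum. The frequency of any event $\{v^s_I=a\}$ is then within $\tilde O(N^{-1/2})$ of the product of its cluster probabilities, except with probability smaller than every power of $1/N$. Similarly, $\hat\pi$ is within $\tilde O(N^{-1/2})$ of the marginal law of $v_t$. A union bound gives (D1) and (D2).

For (D3), first center at the true marginal. Split the sum into its $\ell$ residue classes modulo $\ell$. By (F2) and Hoeffding's inequality, it is $O(\sqrt{N\ell}\,\log^{3/4}N)=o(\ell\sqrt N)$ simultaneously on a grid of $N^2$ frequencies, with probability tending to one. Moving to the nearest grid point changes the sum by $O(1)$. Centering at $\hat\pi$ adds at most its absolute value at frequency zero.

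**Step 2: the checks pass.** By (F3), $\hat m_\tau-m^*=O_P(N^{-1/2})$. So with probability tending to one, $m^*\in\mathcal M_\tau$ and every $m\in\mathcal M_\tau$ has the form $m^*-\delta$ with $\|\delta\|_\infty\le2\rho$.

Condition on $\tau$ and on a good design. The variables $\varepsilon_t=x_t-m^*(b_t)$ are centered and bounded by one. By (F2), we may treat different blocks of them as independent, at a total cost of $o(1)$ in probability.

For coefficients $|a(T)|\le\bar a$ on scattered sets of size $k'$, and for $p\ge2$,
$$
\Big\|\sum_Ta(T)\prod_{t\in T}\varepsilon_t\Big\|_p\le\bar a\,(pN\ell^2)^{k'/2}. \tag{11}
$$
To see this, group the terms by their last block. This gives at most $N/\ell^2$ martingale differences. Each is a sum of $\ell^2$ terms of the form $\varepsilon_t$ times an expression of degree $k'-1$. Now (F4) and induction on $k'$ give (11).

By (D1) and the definition of $\hat e$, we have $\mathbb E_s[\mathbf 1\{b^s_t=\beta\}r^s_t]=O(\Delta)$. Splitting off one time with (D2) shows that every weight $\mathbb E_s[\cdots]$ in (7) is $O(\Delta)$.

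Expand $\prod_{t\in T}(\varepsilon_t+\delta(b_t))$ in (7) as a polynomial in the finitely many numbers $\delta(\beta)$. Apart from the factor $N^{-k/2}$, the coefficient of a monomial of degree $k-k'$ has the form (11) with $\bar a=O(\Delta N^{k-k'})$. With $p=\lceil3L\log N\rceil$, we get
$$
\Big\|\sup_{\|\delta\|_\infty\le2\rho}|\Psi_k(\tau;m^*-\delta,E,U)|\Big\|_p
\le C\Delta N^{-k/2}\sum_{k'\le k}(\rho N)^{k-k'}(pN\ell^2)^{k'/2}=\tilde O(N^{-1/3}).
$$
By Markov's inequality, the supremum exceeds $N^{-1/4}$ with probability at most $e^{-p}\le N^{-3L}$ for large $N$. There are at most $J(N+1)^{2L}$ choices of $(k,E,U)$. So all checks pass with probability tending to one.

**Step 3: the statistic matches the oracle.** Put $r^*_t=f(v_t)-e^*(b_t)$. Only $o(N)$ recorded times lie outside the blocks. By (F3), their contribution to $S_N$ is $o_P(1)$.

The sequences $\mathbf 1\{b_t=\beta\}\varepsilon_t$ and $\mathbf 1\{b_t=\beta\}r^*_t$ are centered, so their sums over the blocks are $O_P(\sqrt N)$. Also, $m-m^*$ and $\hat e-e^*$ are $\tilde O(N^{-1/2})$ with probability tending to one. Hence $S(\tau;m)=S_N+o_P(1)$, uniformly over $m\in\mathcal M_\tau$.

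Replacing $(m,\hat e)$ by $(m^*,e^*)$ changes $V$ by $\tilde O(N^{-1/2})$. After this replacement, $V$ has mean tending to $\sigma^2$ by (F3) and variance $\tilde O(1/N)$ by (F2). Thus $V(\tau;m)\to\sigma^2$ in probability, uniformly over $m\in\mathcal M_\tau$.

Finally, $S_N/\sigma$ converges in law to a standard Gaussian, which has no atom at $z$. So (8) agrees with $S_N>z\sigma$ with probability tending to one. Contiguity transfers this agreement to the alternatives, since $\tau$ is drawn independently in the same way under each of them. ∎
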